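# Fitting RUMs to Head-to-Head Contests by Greedy Insertion

Claude

*Autonomous unpublished manuscript*

## Abstract

A random utility model (RUM) is a distribution over rankings of $n$ items, and it assigns a winning probability to each contest between two items. Almanza et al. (2022) proved that, given a matrix of such probabilities, one can find in polynomial time a RUM whose average error is within $\delta$ of the best possible, for every $\delta=\Omega(\log^{-0.49}n)$. Their proof uses linear programming duality, the ellipsoid method, and the Frieze–Kannan approximation scheme for Feedback Arc Set. We give a short proof that uses none of these. The algorithm consists of two greedy loops, and the only outside facts in its analysis are the inequalities of Markov and Kolmogorov. In the stated range of $\delta$, it takes $n^{2+o(1)}$ arithmetic operations and returns a RUM supported on $O(\delta^{-2})$ rankings.

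## 1. Introduction

A random utility model describes a population in which each user ranks all the items and, when offered some of them, takes the one ranked highest. When only two items are offered at a time, the observable behavior of the population is a matrix of winning probabilities. An empirical matrix need not come from any RUM, so one looks for the RUM closest to it.

The main theorem of Almanza et al. (2022, Theorem 9) gives a randomized polynomial-time algorithm for this task, with additive accuracy $\delta$ in the average error, for every $\delta=\Omega(\log^{-0.49}n)$. Their proof has two layers. The outer one dualizes a linear program (LP) with a variable for each permutation, runs the ellipsoid method with an approximate separation oracle, and recovers a RUM from a second LP. The inner one is the oracle, which must approximate the NP-hard Feedback Arc Set (FAS) problem. For this they cite a theorem of Frieze & Kannan (1999), which rests on the algorithmic weak regularity lemma.

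In this paper we replace both layers by elementary arguments and prove each in full.

**Our approach.** We build the RUM one permutation at a time. Each new permutation is chosen to correlate as well as possible with the error accumulated so far, clipped to a bounded range. A standard potential argument shows that $O(\delta^{-2})$ rounds suffice.

The main simplification is in how each permutation is found. We sample $O(\delta^{-2})$ items, try all their orderings, and insert the other items greedily in the order $1,\dots,n$. When item $j$ is inserted, the items before $j$ are all present and are counted exactly, while the sample stands in for the items after $j$. In the analysis, those later items are still arranged as in one fixed optimal permutation. The error in each greedy score is therefore a prefix sum of a fixed sequence of independent random variables, whatever the algorithm has done so far. Kolmogorov's inequality bounds all these prefix sums at once.

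**Implications.** The proof gives somewhat more than the original statement.

- The number of arithmetic operations is $n^{2+o(1)}$, nearly linear in the number of input entries.
- The output is uniform on a multiset of $\lceil 2/\delta\rceil^2$ permutations, so it needs no separate sketching step.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 contains the proof. Section 5 records the size of the output, and Section 6 concludes.

## 2. Related work

Chierichetti et al. (2023) extended the theorem of Almanza et al. (2022) to slates of any constant size, for constant $\delta$. They keep the ellipsoid framework, and obtain their oracle from an approximation scheme for dense constraint satisfaction problems (CSPs).

First-order methods for fitting RUMs predate both papers. Jagabathula & Rusmevichientong (2019) use the Frank–Wolfe method. Ho-Nguyen & Kılınç-Karzan (2017) prove convergence rates, including for the $\ell_1$-error, given exact solutions to the NP-hard ranking subproblem. Our outer loop belongs to this family and we claim no novelty for it. Its analysis is the potential-function form of Blackwell's approachability argument (Blackwell, 1956; Cesa-Bianchi & Lugosi, 2003), applied to the function of Huber (1964).

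Guessing an optimal solution on a small sample is due to Fernandez de la Vega (1996) and Arora et al. (1999). Arora et al. (2002) applied the idea to ordering problems, using LP rounding. The closest ancestors of our insertion argument are the Max-Cut algorithms of Fernandez de la Vega (1996) and Goldreich et al. (1998). From them we take the idea of gradually turning an optimal solution into the greedy one. Goldreich et al. use a fresh sample for each of $O(1/\delta)$ blocks of vertices. This costs $2^{\widetilde O(\delta^{-3})}$ guesses, which is not polynomial at $\delta=\log^{-0.49}n$.

Mathieu & Schudy (2008) reach $2^{O(\delta^{-2})}$ guesses for dense CSPs with a random-order greedy algorithm. Rounding ranks into buckets then gives a scheme for ranking problems that runs in time $n^{O(1)}2^{\widetilde O(\delta^{-2})}$ (Karpinski & Schudy, 2009, Corollary 7). Combining this with a first-order method is the simplest route to the theorem that we know how to assemble from the literature. Its difficulty lies in the analysis of Mathieu and Schudy. Their algorithm extrapolates from its own earlier choices, so the proof has to construct a fictitious fractional solution and control its evolution by martingales. Our algorithm estimates only a fixed optimum. It needs no fractional solution, no random processing order, and no buckets.

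Among recent works, DeHaan & Lee (2026) also combine sampled estimates for unassigned variables with exact values for assigned ones, in a recursive scheme for Boolean CSPs on structured graphs. Bender & Krauthgamer (2026) recover a near-optimal cut from $O(\delta^{-2})$ sampled vertices, using an LP, a minimax theorem, and the contraction inequality. Chang et al. (2026) use greedy insertion as a heuristic for the ranking subproblem in RUM testing. We are not aware of an earlier appearance of the reweighted insertion rule of Algorithm 2.

## 3. Preliminaries

### 3.1. Random Utility Models

Let $n\ge2$, $[n]=\{1,\dots,n\}$, and $N=\binom n2$. For a permutation $\pi$ of $[n]$, we write $i\prec_\pi j$ if $\pi$ ranks $i$ *below* $j$. The symbol $<$ always compares the labels of items, never their ranks.

Our vectors are indexed by the $N$ pairs $i<j$, and we put
$$\langle X,Y\rangle=\frac1N\sum_{i<j}X_{i,j}Y_{i,j},\qquad \|X\|=\frac1N\sum_{i<j}|X_{i,j}|.$$
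Let $M^\pi_{i,j}$ be $1$ if $i\prec_\pi j$ and $0$ otherwise. A *RUM* $R$ is a distribution over permutations. We set $M^R=\mathrm E_{\pi\sim R}[M^\pi]$, so that $M^R_{i,j}$ is the probability that $j$ beats $i$ under $R$.

### 3.2. Feedback Arc Set

Given weights $W\in[-1,1]^N$, the *value* and the *loss* of a permutation $\pi$ are
$$f(\pi)=\langle W,M^\pi\rangle,\qquad \operatorname{loss}_W(\pi)=\max_\sigma f(\sigma)-f(\pi)\ \ge 0 .$$
Maximizing $f$ is the minimum FAS problem with signed weights $-W$.

Extend the weights by $W_{j,i}=-W_{i,j}$. Moving an item $j$ up past an adjacent item $i$ then changes $f$ by $W_{i,j}/N$, whether $i<j$ or $i>j$. Summing over adjacent swaps gives the following.

**Observation 1.** *Suppose that one item $j$ is moved, and that the set of items below it changes from $B$ to $B'$. Then $f$ changes by $(g_j(B')-g_j(B))/N$, where $g_j(B)=\sum_{i\in B}W_{i,j}$.*

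### 3.3. Approximating Tournaments by RUMs

A *tournament matrix* gives the probability $P_{i,j}=1-P_{j,i}$ that $j$ beats $i$. We identify it with the vector $P\in[0,1]^N$ of its entries with $i<j$. The *average error* of a RUM $R$ is $\|P-M^R\|$, and $\epsilon_1(P)$ denotes its minimum over all RUMs. The minimum exists by compactness.

**Problem 2.** *Given $P$ and $\delta\in(0,1]$, find a RUM $R$ with $\|P-M^R\|\le\epsilon_1(P)+\delta$.*

### 3.4. A Maximal Inequality

Let $Y_1,\dots,Y_m$ be independent random variables of mean zero whose variances sum to at most $v$, and let $\Delta=\max_{0\le\ell\le m}|Y_1+\dots+Y_\ell|$. Kolmogorov's inequality (Billingsley, 1995, Theorem 22.4) states that $\Pr[\Delta\ge x]\le v/x^2$ for all $x>0$. Hence
$$\mathrm E[\Delta]\le\int_0^\infty\min(1,v/x^2)\,dx=2\sqrt v. \tag{1}$$

## 4. Minimizing Average Error

We solve Problem 2 in two steps: (i) we reduce it to finding permutations of small loss, and (ii) we find such permutations by greedy insertion. Throughout, $k=\lceil2/\delta\rceil$.

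---

**Algorithm 1** BLEND$(P)$

1. Set $Z\leftarrow 0\in\mathbb R^N$.
2. For $t=1,\dots,k^2$:
   - let $W$ be $Z/k$ with every entry clipped to $[-1,1]$;
   - find a permutation $\pi_t$ with $\operatorname{loss}_W(\pi_t)\le1/k$;
   - set $Z\leftarrow Z+P-M^{\pi_t}$.
3. Return the uniform distribution $R$ on the multiset $\{\pi_1,\dots,\pi_{k^2}\}$.

---

**Lemma 3.** *The RUM returned by* BLEND *satisfies $\|P-M^R\|\le\epsilon_1(P)+2/k$.*

*Proof.* Let $h(z)=(z^2+k^2)/(2k)$ for $|z|\le k$, and $h(z)=|z|$ otherwise. Then $h(z)\ge|z|$, and $h'(z)$ is $z/k$ clipped to $[-1,1]$. Since $h'$ is $(1/k)$-Lipschitz,
$$h(z+d)\le h(z)+h'(z)\,d+\frac1{2k}\qquad\text{whenever }|d|\le1 .$$
So the potential $\Phi=\frac1N\sum_{i<j}h(Z_{i,j})$, which starts at $k/2$, grows in round $t$ by at most $\langle W,P-M^{\pi_t}\rangle+\frac1{2k}$.

Let $R^\star$ be an optimal RUM. The number $\langle W,M^{R^\star}\rangle$ is an average of values of permutations, so it is at most $\langle W,M^{\pi_t}\rangle+1/k$. As $|W_{i,j}|\le 1$, we get
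$$\langle W,P-M^{\pi_t}\rangle\le\langle W,P-M^{R^\star}\rangle+\frac1k\le\epsilon_1(P)+\frac1k .$$
After the last round $Z=k^2(P-M^R)$, and therefore
$$\|P-M^R\|\le\frac{\Phi}{k^2}\le\frac1{2k}+\left(\epsilon_1(P)+\frac1k+\frac1{2k}\right)=\epsilon_1(P)+\frac2k.\qquad\square$$

We now find the permutations that BLEND asks for. A *slot* of a ranked list is a place where a new item can go: between two consecutive items, or at either end.

---

**Algorithm 2** INSERT$(W)$

1. Let $s=(32k)^2$ and $q=\min(1,s/n)$. Put each item in a set $S$ independently with probability $q$.
2. If $|S|>4s$, return an arbitrary permutation.
3. For each ordering of $S$, start a list with that ordering. Then, for each $j\notin S$ in increasing order of label, insert $j$ into a slot that maximizes the *score*
$$\sum_{\substack{i\text{ below the slot}\\ i<j}}W_{i,j}\;+\;\frac1q\sum_{\substack{i\text{ below the slot}\\ i>j}}W_{i,j},$$
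where both sums range over the items currently in the list.
4. Among the $|S|!$ permutations obtained, return one of largest value.

---

**Theorem 4.** *For every $W\in[-1,1]^N$,* INSERT *takes $n^2\,2^{O(k^2\log k)}$ operations and, with probability at least $1/2$, returns a permutation of loss at most $1/k$.*

*Proof.* The scores of all slots are running sums along the list, so each insertion takes $O(n)$ operations. At most $(4s)!$ orderings are tried, which gives the time bound. If $q=1$, all permutations are tried and the loss is $0$. So assume $q=s/n<1$, and ignore Step 2 for now.

*The sampling error.* Fix a permutation $\sigma_0$ of maximum value before $S$ is drawn. For each $j\in[n]$, consider the variables
$$Y_{i,j}=\left(\frac{\mathbf 1[i\in S]}{q}-1\right)W_{i,j},\qquad i>j,$$
listed in the order in which $\sigma_0$ ranks the items $i$, from the bottom up. Let $\Delta_j$ be the largest absolute value of a prefix sum of this sequence; in particular $\Delta_n=0$. For fixed $j$ the variables are independent, with mean $0$ and variance at most $1/q$ each. By (1),
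$$\mathrm E[\Delta_j]\le2\sqrt{n/q}=2n/\sqrt s. \tag{2}$$

*From the optimum to the output.* Consider the pass of Step 3 that starts with $S$ ordered as in $\sigma_0$. We define permutations $\sigma_1,\dots,\sigma_n$ so that $\sigma_j$ agrees with the list on $S\cup[j]$. If $j\in S$, let $\sigma_j=\sigma_{j-1}$. Otherwise, obtain $\sigma_j$ from $\sigma_{j-1}$ by moving $j$ to any position within the slot that the algorithm chose for it. Then $\sigma_n$ is the permutation produced by this pass. We claim that, for every $j$,
$$f(\sigma_{j-1})-f(\sigma_j)\le2\Delta_j/N. \tag{3}$$

This is trivial for $j\in S$. For $j\notin S$, let $B$ and $B'$ be the sets of items below $j$ in $\sigma_{j-1}$ and in $\sigma_j$. Just before $j$ is inserted, the list holds all the items $i<j$ and the sampled items $i>j$, and both permutations agree with it. So each $C\in\{B,B'\}$ determines a slot, whose score is
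$$\widehat g_j(C)=\sum_{i\in C,\ i<j}W_{i,j}+\frac1q\sum_{i\in C\cap S,\ i>j}W_{i,j}=g_j(C)+\sum_{i\in C,\ i>j}Y_{i,j}.$$
No item $i>j$ has been moved yet, so both permutations rank these items among themselves as $\sigma_0$ does. The last sum is therefore one of the prefix sums that define $\Delta_j$, and $|\widehat g_j(C)-g_j(C)|\le\Delta_j$. The greedy choice gives $\widehat g_j(B')\ge\widehat g_j(B)$. Hence $g_j(B')\ge g_j(B)-2\Delta_j$, and (3) follows from Observation 1.

*Conclusion.* The permutation $\pi$ returned in Step 4 is at least as good as $\sigma_n$. Summing (3) over $j$ and using (2),
$$\mathrm E[\operatorname{loss}_W(\pi)]\le\frac2N\sum_{j=1}^{n-1}\mathrm E[\Delta_j]\le\frac{4n(n-1)}{N\sqrt s}=\frac8{\sqrt s}=\frac1{4k}.$$
By Markov's inequality, the loss exceeds $1/k$ with probability at most $1/4$. Since $\mathrm E|S|=s$, Step 2 intervenes with probability at most $1/4$, again by Markov's inequality. With probability at least $1/2$, neither happens. $\square$

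The main theorem follows by combining the two algorithms.

**Theorem 5.** *For every $\delta\in(0,1]$ and $\beta\in(0,1)$, Problem 2 can be solved with probability at least $1-\beta$ in*
$$n^2\cdot2^{O(\delta^{-2}\log(2/\delta))}\cdot\log(2/\beta)$$
*arithmetic operations. In particular, for $\delta=\Omega(\log^{-0.49}n)$ and any constant $c>0$, it can be solved with probability at least $1-n^{-c}$ in polynomial time, using $n^{2+o(1)}$ operations.*

*Proof.* In each round of BLEND, run INSERT$(W)$ independently $\lceil\log_2(k^2/\beta)\rceil$ times, and let $\pi_t$ be an output of largest value. The weights $W$ are fixed before these runs. So by Theorem 4, conditioned on the earlier rounds, $\operatorname{loss}_W(\pi_t)>1/k$ has probability at most $\beta/k^2$. With probability at least $1-\beta$ all $k^2$ rounds succeed, and Lemma 3 then bounds the error by $\epsilon_1(P)+2/k\le\epsilon_1(P)+\delta$.

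The operation count follows from Theorem 4. For $\delta=\Omega(\log^{-0.49}n)$ we have
$$\delta^{-2}\log(2/\delta)=O(\log^{0.98}n\cdot\log\log n)=o(\log n),$$
so with $\beta=n^{-c}$ the count is $n^{2+o(1)}$.

Finally, every weight is either $\pm1$ or $\pm(aP_{i,j}-b)/k$ for integers $0\le a,b\le k^2$. Every score or value is a sum of at most $n^2$ weights, each scaled by $1$, $1/q$, or $1/N$. For rational input, all numbers thus have polynomial bit length. $\square$

The error of the returned RUM can be computed directly, so the algorithm also estimates $\epsilon_1(P)$ to within $\delta$. If only fair coins are available, increase $s$ by a factor less than $2$ so that $s/n$ is a power of $2$; this affects only the constants in the running time.

## 5. Succinct Representation

BLEND outputs $k^2$ permutations, and each can be written with $O(n\log n)$ bits.

**Corollary 6.** *For every tournament matrix $P$ and every $\delta\in(0,1]$, there is a RUM of average error at most $\epsilon_1(P)+\delta$ that is uniform on a multiset of $\lceil2/\delta\rceil^2$ permutations. It can be stored in $O(\delta^{-2}n\log n)$ bits.*

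If $P$ comes from a RUM, then $\epsilon_1(P)=0$, and we recover the $\ell_1$ part of the sketching theorem of Almanza et al. (2022, Theorem 10).

## 6. Conclusions

We have shown that two greedy loops find a nearly optimal RUM for a tournament matrix. One is analyzed by a potential function and the other by a maximal inequality. The bound of Theorem 5 stays polynomial down to $\delta=\Theta\big(\sqrt{\log\log n/\log n}\big)$. The factor $\log(2/\delta)$ in its exponent comes from trying every ordering of the sample, and it would be interesting to remove it without lengthening the proof. We also leave open whether an equally short argument gives a deterministic algorithm.
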